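# Convergence Rates for the MAP of a Gaussian Variance: a Proof by Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the non-asymptotic bound of Le Priol, Kunstner, Scieur and Lacoste-Julien on the expected KL divergence of the conjugate maximum a posteriori (MAP) estimate of a Gaussian variance. Their proof converts an expectation into a generalized exponential integral, then quotes an inequality for that function. We replace both steps by one use of Jensen's inequality: making the prior's contribution random can only increase the expectation, and turns it into the mean of an inverse chi-square. This proves the theorem with its original constants, for every prior, every sample size and every gamma family of known shape. We also give self-contained proofs of the companion bounds for the maximum likelihood estimate (MLE).

## 1 INTRODUCTION

**Models.** The centered Gaussian $\mathcal N(0,\mu)$ is a basic example of an exponential family whose negative log-likelihood is a barrier. The loss blows up as the estimated variance approaches $0$, so no quadratic bound holds globally.

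**Estimators.** Given $n$ samples, the MLE of $\mu$ is the average of their squares. The conjugate MAP adds to this average a deterministic value $\mu_0$ with weight $n_0$. Le Priol et al. (2021) ask for finite-sample bounds on the expected KL divergence of such estimators in general exponential families. Their main result answers the question for the Gaussian variance MAP (their Theorem 2), alongside a bound for the MLE (their Theorem 1). The difficulty of the MAP bound lies in one inequality:

$$
\boxed{\ \mathbb E\left[\frac1{a+\chi^2_n}\right]\le\frac1{a+n-2}\qquad(a>0,\ n\ge2).\ }\tag{$\star$}
$$

**Earlier proofs.** Le Priol et al. (2021, App. A.4) express the left side of $(\star)$ through $E_k(x)=\int_1^\infty e^{-xt}t^{-k}dt$, using an integral representation (DLMF, Eq. 8.19.4). They then quote $e^xE_k(x)\le1/(x+k-1)$ (DLMF, Eq. 8.19.21), which is $(\star)$ in other notation. Three separate computations finish the cases $n=1$, $n\ge2$ and general gamma shape.

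We know of no other proof of their MAP bound. Hendrikx (2024) obtains guarantees for the Gaussian MAP from a general analysis of stochastic mirror descent, stated for the reversed divergence and a modified objective. Sellke and Yin (2025) study the exact risk of the MLE through the digamma function.

**Randomizing the prior.** The constant $a$ is the mean of an independent variable $\tilde\chi^2_a$, where $a$ need not be an integer. Since $x\mapsto1/x$ is convex and degrees of freedom add,

$$
\mathbb E\left[\frac1{a+\chi_n^2}\right]\le\mathbb E\left[\frac1{\tilde\chi^2_a+\chi_n^2}\right]=\mathbb E\left[\frac1{\chi^2_{a+n}}\right]=\frac1{a+n-2}.
$$

This proves $(\star)$. The rest of the MAP bound is $\log z\le z-1$ and completing a square.

Comparing a constant with a random variable of the same mean is a standard use of the convex order (Shaked and Shanthikumar, 2007, §3.A). Related devices appear in Sellke and Yin (2025), who use convex domination for the reverse KL of the MLE, and in Mourtada and Rosasco (2022), who bound a regularized inverse covariance using an extra exchangeable sample. We have not seen the comparison applied to $(\star)$.

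**Contributions.**

- We prove the MAP bound at full strength from Jensen's inequality, the additivity of gamma variables, and their moments of order $\pm1$. One computation covers all sample sizes and shapes. The whole proof is App. A.1, A.4 and A.5.
- We prove the MLE bounds without quoting digamma or harmonic-sum estimates, with a slightly better constant in the multivariate case (App. A.2 and A.3).
- As a by-product, we bound the risk of the MAP when the mean is also unknown (§3.3).

**Notation.** We write $(x)_+=\max(x,0)$, and $\Gamma(k,\beta)$ for the gamma law with shape $k$ and rate $\beta$.

## 2 TECHNICAL BACKGROUND

Fix $\alpha>0$ and set $c=1/\alpha$. We consider an exponential family $(p_\mu)_{\mu>0}$ whose sufficient statistic $T$ has law $\Gamma(\alpha,\alpha/\mu)$, so that $\mu=\mathbb E[T]$. The Gaussian $\mathcal N(0,\mu)$ is the case $T=X^2$, $\alpha=\frac12$, $c=2$.

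**The Bregman Divergence.** The log-likelihood ratio of $p_{\mu^*}$ to $p_\mu$ is $\alpha\log(\mu/\mu^*)+\alpha T(1/\mu-1/\mu^*)$. With $z=\mu/\mu^*$, this gives

$$
\mathcal B(\mu^*;\mu):=\mathrm{KL}(p_{\mu^*}\|p_\mu)=\alpha\left(\frac1z-1+\log z\right).\tag{1}
$$

As in Le Priol et al. (2021), we bound it by its symmetrization, which amounts to using $\log z\le z-1$:

$$
\mathcal B(\mu^*;\mu)\le\mathcal S(\mu^*;\mu):=\mathcal B(\mu^*;\mu)+\mathcal B(\mu;\mu^*)=\alpha\left(\frac1z+z-2\right).\tag{2}
$$

**Maximum A Posteriori (MAP).** Let $T_1,\dots,T_n$ come from i.i.d. samples of $p_{\mu^*}$. For prior hyper-parameters $n_0,\mu_0>0$, the two estimators are

$$
\hat\mu_n^{\rm MLE}=\frac1n\sum_{i=1}^nT_i,\qquad\hat\mu_n^{\rm MAP}=\frac{n_0\mu_0+\sum_{i=1}^nT_i}{n_0+n}.
$$

We abbreviate $N=n_0+n$ and $a=n_0\mu_0/\mu^*$.

## 3 CONVERGENCE RATES

### 3.1 Gaussian with Unknown Variance

The next two statements are Theorems 1 and 2 of Le Priol et al. (2021). We give the second in the stronger, symmetrized form found in their appendix. Proofs for §3.1 and §3.2 are in App. A.

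**Theorem 1 (MLE Bound).** *For $\mathcal N(0,\mu^*)$, the expected KL divergence of the MLE is infinite if $n\le2$. If $n>2$,*

$$
\mathbb E\,\mathcal B(\mu^*;\hat\mu_n^{\rm MLE})\le\frac1{2n}+\frac2{n(n-2)}.
$$

**Theorem 2 (MAP Bound).** *For $\mathcal N(0,\mu^*)$ and all $n_0,\mu_0>0$,*

$$
\mathbb E\,\mathcal B(\mu^*;\hat\mu_n^{\rm MAP})\le\mathbb E\,\mathcal S(\mu^*;\hat\mu_n^{\rm MAP})\le
\begin{cases}
\dfrac1{2(n_0+1)}+b_1&\text{if }n=1,\\[2ex]
\dfrac1{n_0\frac{\mu_0}{\mu^*}+n-2}+b_n&\text{if }n\ge2,
\end{cases}
$$

*where*

$$
b_n=\frac{\left(1+\frac1{n_0}-\frac{\mu_0}{\mu^*}\right)^2}{2\left(\frac{\mu_0}{\mu^*}+\frac{(n-2)_+}{n_0}\right)\left(1+\frac n{n_0}\right)}.
$$

### 3.2 Other Shapes and Dimensions

A general shape costs nothing in the proofs, so we derive both theorems from the following one.

**Theorem 3 (Gamma with Known Shape).** *In the setting of §2:*

*(i) The expected KL divergence of the MLE is infinite if $n\le c$. Otherwise it is at most $\frac1{2n}+\frac c{n(n-c)}$.*

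*(ii) For every $n\ge0$, with $q=a+(n-c)_+$,*

$$
\mathbb E\,\mathcal S(\mu^*;\hat\mu_n^{\rm MAP})\le\frac{\min(n\alpha,1)}N+\alpha\,\frac{(N-q)^2}{Nq}.\tag{3}
$$

The first term of (3) is a variance of order $1/n$, and the second is a bias of order $1/n^2$. For $n\ge c$, (3) is exactly the gamma bound of Le Priol et al. (2021, App. A.5.2). For $n=0$ it is an equality.

**Theorem 4 (Multivariate MLE).** *For a centered Gaussian on $\mathbb R^d$ with unknown positive definite covariance, let $p=d(d+1)/2$. The expected KL divergence of the MLE is infinite if $n\le d+1$. Otherwise it is at most*

$$
\frac p{2n}+\frac{p(d+1)}{n(n-d-1)}.
$$

Le Priol et al. (2021, App. A.3) prove this with $p(d+2)$ in place of $p(d+1)$.

### 3.3 Full Gaussian

Now take $\mathcal N(m,\sigma^2)$ with both parameters unknown. The MAP is given by the formula of §2 with $T=(X,X^2)$ and $\mu_0=(m_0,m_0^2+\sigma_0^2)$, where $\sigma_0>0$. Conditioning on the sample mean reduces this case to the previous computation (App. B).

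**Proposition 1.** *Let $n\ge1$ and*

$$
\delta=\frac{m_0-m}\sigma,\qquad q=n_0\frac{\sigma_0^2}{\sigma^2}+(n-3)_+,\qquad v=\frac{n_0(1+n\delta^2)}N.
$$

*The MAP $(\hat m,\hat\sigma^2)$ satisfies*

$$
\mathbb E\,\mathrm{KL}\big(\mathcal N(m,\sigma^2)\,\|\,\mathcal N(\hat m,\hat\sigma^2)\big)\le\frac1N+\frac{n+n_0^2\delta^2+(N-q-v)^2+2v^2}{2Nq}.
$$

For a fixed prior the right side is $\frac3{2n}+O(n^{-2})$, while the true asymptote is $\frac1n$.

## 4 CONCLUSION

The MAP bound holds because, under a convex loss, a deterministic prior term is at least as good as a random one with the same mean. For gamma families the random term can be chosen to merge with the data into a single gamma variable, whose symmetrized risk is explicit. The argument depends on this structure and on the convexity of (2). It does not settle the open problem of Le Priol et al. (2021) for general exponential families.

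## References

- Alzer, H. (1997). On some inequalities for the gamma and psi functions. *Mathematics of Computation*, 66:373–389.
- Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd edition. Wiley.
- DLMF. *NIST Digital Library of Mathematical Functions*, §8.19.
- Hendrikx, H. (2024). Investigating variance definitions for mirror descent with relative smoothness. arXiv:2404.12213.
- Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. *Annals of Statistics*, 6:473–484.
- Le Priol, R., Kunstner, F., Scieur, D., and Lacoste-Julien, S. (2021). Convergence rates for the MAP of an exponential family and stochastic mirror descent – an open problem. arXiv:2111.06826.
- Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.
- Sellke, M. and Yin, S. (2025). On learning-curve monotonicity for maximum likelihood estimators. arXiv:2512.10220.
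- Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

# Appendix

## A PROOFS FOR GAUSSIAN VARIANCE

### A.1 Gamma Distribution

For real $s>0$, let $G_s$ have law $\Gamma(s\alpha,\alpha)$, and set $G_0=0$. When $\alpha=\frac12$, this is $\chi^2_s$. Shapes add under independent sums, so the sum of independent copies of $G_s$ and $G_t$ has the law of $G_{s+t}$. In particular, we may take $G_n=\sum_iT_i/\mu^*$, and then

$$
\frac{\hat\mu_n^{\rm MLE}}{\mu^*}=\frac{G_n}n,\qquad\frac{\hat\mu_n^{\rm MAP}}{\mu^*}=\frac{a+G_n}N.\tag{4}
$$

The density of $G_s$ is proportional to $x^{s\alpha-1}e^{-\alpha x}$, so

$$
\mathbb E[G_s]=s,\qquad\mathbb E\left[\frac1{G_s}\right]=\frac{\alpha\,\Gamma(s\alpha-1)}{\Gamma(s\alpha)}=\frac1{s-c}\quad\text{if }s>c.\tag{5}
$$

For $0<s\le c$, the second integral diverges at $0$.

### A.2 Proof for the MLE

The next lemma is equivalent to the classical digamma inequality $\psi(k)\le\log k-\frac1{2k}$ (see Alzer, 1997). We prove it directly, using the integration by parts behind Stein's identity for gamma laws (Hudson, 1978). It is not needed for the MAP.

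**Lemma 1 (Expected logarithm).** *If $Z\sim\Gamma(k,k)$ with $k>0$, then $\mathbb E\log Z\le-\frac1{2k}$.*

*Proof.* The density $f(z)\propto z^{k-1}e^{-kz}$ satisfies $(zf)'=k(1-z)f$. The function $h(z)=\frac{\log z}{1-z}$ extends smoothly through $z=1$, and $zfh$ vanishes at $0$ and $\infty$. Hence

$$
k\,\mathbb E\log Z=\int_0^\infty h\,(zf)'\,dz=-\mathbb E[Zh'(Z)].
$$

By Taylor's formula for $z\log z$ at $1$,

$$
zh'(z)=\frac{z\log z-z+1}{(z-1)^2}=\int_0^1\frac{1-t}{1+t(z-1)}\,dt.
$$

The right side is bounded, convex in $z$, and equal to $\frac12$ at $z=1=\mathbb EZ$. Jensen's inequality gives $\mathbb E[Zh'(Z)]\ge\frac12$. ∎

*Proof of Theorems 3(i) and 1.* The ratio $Z=G_n/n$ has law $\Gamma(n\alpha,n\alpha)$, and $\log Z$ is integrable. By (1) and (5), the risk is infinite if $n\le c$. Otherwise, Lemma 1 bounds it by

$$
\alpha\left(\frac n{n-c}-1-\frac1{2n\alpha}\right)=\frac1{n-c}-\frac1{2n}=\frac1{2n}+\frac c{n(n-c)}.
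$$

Theorem 1 is the case $c=2$. ∎

### A.3 Multivariate MLE

*Proof of Theorem 4.* After a linear change of variables, the true covariance is the identity. The MLE is then $W/n$, where $W$ is the Gram matrix of $d$ independent standard Gaussian vectors in $\mathbb R^n$. If $n<d$, it is singular and the divergence is infinite. If $n\ge d$,

$$
2\,\mathrm{KL}=n\operatorname{Tr}(W^{-1})-d+\log\det(W/n).
$$

We use the classical Gram–Schmidt description of $W$ (see Anderson, 2003, Ch. 7).

First, $\det W$ is the product of the squared distances from each vector to the span of the preceding ones. These have laws $\chi^2_{n-i}$ for $i=0,\dots,d-1$. So $\log\det W$ is integrable, and Lemma 1 gives

$$
\mathbb E\log\det(W/n)\le\sum_{i=0}^{d-1}\left[\log\left(1-\frac in\right)-\frac1{n-i}\right]\le-\sum_{i=0}^{d-1}\frac{i+1}n=-\frac pn.
$$

Second, $1/(W^{-1})_{jj}$ is the squared distance from the $j$-th vector to the span of all the others, with law $\chi^2_{n-d+1}$. By (5), the risk is infinite if $n\le d+1$. Otherwise it is at most

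$$
\frac12\left(\frac{nd}{n-d-1}-d-\frac pn\right)=\frac p{2n}+\frac{p(d+1)}{n(n-d-1)}.\qquad∎
$$

### A.4 Randomizing the Prior

**Lemma 2 (Expected inverse).** *For all $a>0$ and $s\ge0$,*

$$
\mathbb E\left[\frac1{a+G_s}\right]\le\frac1{a+(s-c)_+}.
$$

*Proof.* If $s\le c$, use $G_s\ge0$. If $s>c$, let $\tilde G_a$ be a copy of $G_a$ independent of $G_s$. Its mean is $a$, so Jensen's inequality conditionally on $G_s$, followed by (5), gives

$$
\mathbb E\left[\frac1{a+G_s}\right]\le\mathbb E\left[\frac1{\tilde G_a+G_s}\right]=\mathbb E\left[\frac1{G_{a+s}}\right]=\frac1{a+s-c}.\qquad∎
$$

### A.5 Proof of the MAP Bound

*Proof of Theorems 3(ii) and 2.* We have $\mathbb E[a+G_n]=a+n=q+\min(n,c)$. By (2), (4) and Lemma 2,

$$
\mathbb E\,\mathcal S(\mu^*;\hat\mu_n^{\rm MAP})\le\alpha\left(\frac Nq+\frac{q+\min(n,c)}N-2\right)=\frac{\min(n\alpha,1)}N+\alpha\,\frac{(N-q)^2}{Nq},
$$

which is (3).

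To read off Theorem 2, take $\alpha=\frac12$ and note that $b_n=\frac{(n_0+1-a)^2}{2Nq}$. For $n=1$ we have $N-q=n_0+1-a$, so the bound equals $\frac1{2(n_0+1)}+b_1$. For $n\ge2$ we have $q=a+n-2$ and $N-q-1=n_0+1-a$, so it equals

$$
\frac{2q+(N-q)^2}{2Nq}=\frac{2N+(N-q-1)^2-1}{2Nq}<\frac1q+b_n.\qquad∎
$$

## B PROOF FOR THE FULL GAUSSIAN

*Proof of Proposition 1.* Applying $x\mapsto(x-m)/\sigma$ to the data and the prior leaves the divergence unchanged. We may therefore assume that the data are $\mathcal N(0,1)$ and that the prior has mean $\delta$ and variance $a/n_0$, where $a=n_0\sigma_0^2/\sigma^2$. With $\bar X$ the sample mean,

$$
\hat m=\frac{n_0\delta+n\bar X}N,\qquad N\hat\sigma^2=a+V+\sum_i(X_i-\bar X)^2,\qquad V=\frac{n_0n}N(\bar X-\delta)^2.
$$

The sum has law $\chi^2_{n-1}$ and is independent of $\bar X$. Lemma 2, applied with $a+V$ in place of $a$, and (5) give

$$
\mathbb E[\hat\sigma^{-2}\mid\bar X]\le\frac N{q+V},\qquad\mathbb E[\hat\sigma^2\mid\bar X]\le\frac{q+V+2}N.
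$$

Now $2\,\mathrm{KL}=(1+\hat m^2)\hat\sigma^{-2}-1+\log\hat\sigma^2$. Using $\log z\le z-1$, completing the square as in App. A.5, and bounding $q+V\ge q$ in the denominators, we get

$$
\mathbb E[2\,\mathrm{KL}\mid\bar X]\le\frac2N+\frac{N^2\hat m^2+(N-q-V)^2}{Nq}.
$$

Finally, $\mathbb E[N^2\hat m^2]=n+n_0^2\delta^2$, $\mathbb EV=v$ and $\operatorname{Var}V=(n_0/N)^2(2+4n\delta^2)\le2v^2$. Taking expectations proves the claim. ∎
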